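\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Em}{\mathbb E^{(m)}}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\HH}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\negl}{O(T^\infty)}

\title{Recovering rough spot volatility from short-dated options:\\ the effective tenor}
\author{Claude}
\date{Autonomous unpublished manuscript}

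\begin{document}
\maketitle

\begin{abstract}
The option-implied characteristic function of a short price increment yields a standard proxy for spot variance. If volatility is rough with Hurst parameter $H<\frac12$, this proxy has a random error of order $T^H$, where $T$ is the tenor. We determine how much of this error can be removed by combining tenors $T_1<\dots<T_K$ quoted at a single date. For the best linear combination, the leading error term is of order $T_*^H$, uniformly over all sets of tenors, where $T_*=(\sum_jT_j^{-1/2})^{-2}$. Explicit weights that do not involve $H$ attain this order, and we find the exact constant as $T_*/T_1\to0$. We prove central limit theorems for noisy option prices on a sufficiently fine strike grid, allowing for price jumps of activity below $2-2H$. We also prove lower bounds for arbitrary estimators in a benchmark model with leverage, jumps and a locally affine variance function. With tenors $T,2T,3T,\dots$ and a strike mesh that is a power of $T$, the optimal rate is $(T/\log(1/T))^H$. We obtain the optimal constant when observation noise dominates the remainder of the short-time expansion.
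\end{abstract}

\section{Introduction}

This paper is about recovering the spot variance $V_t$ of a log-price $x$ from the options quoted at one date $t$. Options with tenor $T$ span the characteristic function
\[
\cL_{t,T}(u)=\E_t\bigl[e^{iu(x_{t+T}-x_t)/\sqrt T}\bigr],
\]
where $\E_t$ is risk-neutral conditional expectation. If $x$ is an It\^o semimartingale and $u\ne0$, then under mild conditions
\begin{equation}\label{eq:proxy}
V_{t,T}=-\frac2{u^2}\log|\cL_{t,T}(u)|\longrightarrow V_t\qquad\text{as }T\downarrow0.
\end{equation}
Todorov \cite{T19} built a nonparametric estimator on this fact. For semimartingale volatility, Todorov and Zhang \cite{TZ} reduced its bias by combining two tenors.

Chong and Todorov \cite{CT} expanded $\cL_{t,T}(u)$ when volatility is rough with Hurst parameter $H<\frac12$. In their expansion, the leading term of $V_{t,T}$ is the squared volatility forecast, averaged over the life of the option. They point out that this forecast differs from spot volatility by a term of order $T^H$. They use a second tenor to remove a further bias of order $T^{2H}$, and they illustrate the correction at $t=0$, where the rough factor has no past. At a date $t>0$, the term of order $T^H$ dominates. It is a random function of $T$ generated by the past of volatility. Since it is not a finite sum of powers of $T$, differencing finitely many tenors does not cancel it.

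We ask how much of this term can be removed, and which tenors help. Our first result is that, up to a factor depending only on $H$, the answer depends on the tenors $T_1<\dots<T_K$ through the single number
\begin{equation}\label{eq:Tstar}
T_*=\Bigl(\sum_{j=1}^KT_j^{-1/2}\Bigr)^{-2},
\end{equation}
which we call the \emph{effective tenor}. For the best linear combination of the $V_{t,T_j}$, the leading error term is of order $T_*^H$. Thus $K$ tenors do as well as one option expiring at $T_*$, even when $T_*$ is far below the shortest traded tenor. For instance, the tenors $T,2T,\dots,KT$ give $T_*\sim T/(4K)$. When $T_*/T_1\to0$, the standard deviation of the leading error, per unit of volatility of variance, is asymptotic to $c_HT_*^H$, where
\begin{equation}\label{eq:cH}
c_H=\frac1{\sqrt{2H}\,(2H+1)\,\Gamma(\frac12-H)}.
\end{equation}

The weights can be exponentially large in $K$, so observation errors limit the gain. Our second result locates this limit. Suppose that the tenors are $T,2T,3T,\dots$, that prices have independent proportional errors, that the log-strike mesh is $T^\alpha$ with $\alpha>\frac12+2H$, and that the jump activity is below $2-2H$. Then the optimal rate is $(T/\log(1/T))^H$. If the observation errors dominate the remainder of the short-time expansion, the optimal asymptotic standard deviation per unit of volatility of variance is
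\[
c_H\biggl(\frac{T}{(\alpha-\frac12-2H)\log(1/T)}\biggr)^H .
\]
The upper bounds are nonparametric. The lower bounds hold in one fully specified benchmark model, for all estimators based on the current price and the observed options. In that model, no set of polynomially many tenors in $[T,1]$ gives a rate better than $(T/\log^2(1/T))^H$, and a suitable set attains this rate.

The past-dependent term of order $T^H$ also appears in the implied volatility expansion of Fukasawa \cite{F17}. Livieri et al.\ \cite{LMPR} showed that the associated smoothing biases estimates of $H$. To our knowledge, the optimal removal of this term has not been studied. Our proofs borrow several ideas from approximation theory. Products of the type we use go back to Newman \cite{N64}, and our explicit weights come from a rational Fej\'er kernel in the sense of Rusak \cite{R79}. The duality between optimal weights and functions vanishing at the nodes is standard in optimal recovery \cite{MR,O00}, and its statistical use through hardest one-dimensional subproblems is developed in \cite{D94}. For equidistant tenors we use a constrained equilibrium measure, an idea due to Rakhmanov \cite{R96}. See \cite{DT} for the related problem of extrapolating noisy samples within a domain of analyticity. Our target, the zero tenor, is a branch point on the boundary of the domain.

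Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} solves the extrapolation problem, and Section~\ref{sec:options} turns to observed option prices. Section~\ref{sec:app} derives optimal rates and efficiency bounds. Sections~\ref{sec:p1}--\ref{sec:p3} contain the proofs, and the Appendix collects facts on two integral transforms.

\section{Setup and assumptions}\label{sec:setup}

We work on a filtered probability space $(\Omega,\cF,(\cF_s)_{s\ge0},\Q)$ satisfying the usual conditions, where $\Q$ is the risk-neutral measure. Interest rates and dividends are zero. The log-price is
\[
x_s=x_0+\int_0^sb_{s'}\,ds'+\int_0^s\sigma_{s'}\cdot dW_{s'}+\int_0^s\!\!\int_\R\delta(s',z)\bigl(\mu(ds',dz)-ds'\,\nu(dz)\bigr).
\]
Here $W$ is a finite-dimensional Brownian motion and $\mu$ is a Poisson measure with intensity $ds\,\nu(dz)$. The spot variance is $V=|\sigma|^2$. Its roughness comes from the factor
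\[
v_s=\int_0^sk(s-s')\,\eta_{s'}\cdot dW_{s'},\qquad k(\ell)=\frac{\ell^{\beta-1}}{\Gamma(\beta)},\qquad\beta=H+\tfrac12,\quad H\in(0,\tfrac12).
\]
The date $t>0$ and the argument $u\ne0$ are fixed throughout.

\begin{assumption}\label{A}
The coefficients $b$, $\sigma$ and $\delta$ are predictable, $\eta$ is adapted and left-continuous with right limits, and $e^x$ is a martingale. There are numbers
\[
r\in[1,2-2H),\qquad0<\kappa\le H\wedge(1-\tfrac r2-H),
\]
an $\cF_t$-measurable variable $\lambda_t$, sets $\Omega_m\uparrow\Omega$ in $\cF_t$ and constants $C_m$ such that, with $\Em[Y]=\E[Y\one_{\Omega_m}]$, the following hold for $s\in[0,1]$:
\begin{enumerate}
\item $\Em[\,|b_{t+s}|+\int|\delta(t+s,z)|^r\nu(dz)\,]\le C_m$;
\item $\Em[\,|\sigma_{t+s}-\sigma_t|^2+|\eta_{t+s}-\eta_t|^2\,]\le C_ms^{2\kappa}$;
\item $\Em[\,|V_{t+s}-V_t-\lambda_t(v_{t+s}-v_t)|\,]\le C_ms^{H+\kappa}$;
\item $\Em[(e^{|x_{t+s}-x_t|}-1)^2]\le C_ms$.
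\end{enumerate}
\end{assumption}

Part 3 says that $V$ moves like $\lambda_tv$ to first order, so that $|\lambda_t\eta_t|$ is the volatility of variance. By Taylor's formula, it follows from part 2 if $V=F(v+v')$, where $F'$ and $F''$ are bounded and $\Em[(v'_{t+s}-v'_t)^2]\le C_ms$. As in \cite{CT}, the process $v'$ may contain a drift, a Brownian part, volatility jumps and smoother corrections to the kernel. The price jumps may have infinite variation and may vary in time without any continuity. The condition $r<2-2H$ makes their contribution to \eqref{eq:proxy}, which is $O_p(T^{1-r/2})$, smaller than $T^H$. Part 4 is only used to control option prices.

\section{Extrapolation to zero tenor}\label{sec:main}

Let $\|\cdot\|$ be the norm of $L^2=L^2(0,\infty)$ and let $\langle f,g\rangle=\int_0^\infty fg$. For $\tau>0$, define
\[
\bar k_\tau(\ell)=\frac1\tau\int_0^\tau k(s+\ell)\,ds,\qquad d_\tau=\bar k_\tau-k\in L^2,\qquad Z(\tau)=\int_0^td_\tau(t-s)\,\eta_s\cdot dW_s .
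\]
Lemma~\ref{lem:exp} below gives $V_{t,\tau}=V_t+\lambda_tZ(\tau)+O_p(\tau^{H+\kappa})$. Take tenors $0<T_1<\dots<T_K$ and real weights $a=(a_1,\dots,a_K)$ with sum one. The leading error of $\sum_ja_jV_{t,T_j}$ is then a stochastic integral with kernel
\[
R_a=\sum_{j=1}^Ka_jd_{T_j}.
\]
We therefore study
\[
\cE=\min\Bigl\{\|R_a\|:\sum_ja_j=1\Bigr\}.
\]
The $d_{T_j}$ are linearly independent (see the Appendix), so the minimizer $a^\circ$ is unique. It equals $\Sigma^{-1}\one/(\one^\top\Sigma^{-1}\one)$, where $\Sigma_{ij}=\langle d_{T_i},d_{T_j}\rangle$, and it depends on $H$. We also introduce
\begin{equation}\label{eq:dagger}
a_j^\dagger=\sqrt{\frac{T_*}{T_j}}\,\prod_{i\ne j}\frac{\sqrt{T_i}+\sqrt{T_j}}{\sqrt{T_i}-\sqrt{T_j}},\qquad
\Lambda=\max_j\prod_{i\ne j}\biggl|\frac{\sqrt{T_i}+\sqrt{T_j}}{\sqrt{T_i}-\sqrt{T_j}}\biggr|,
\end{equation}
and we write $|a|_1=\sum_j|a_j|$. Recall $T_*$ and $c_H$ from \eqref{eq:Tstar} and \eqref{eq:cH}.

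\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $H$, such that the following hold.
\begin{enumerate}
\item For every $K$ and all tenors, the weights $a^\dagger$ sum to one and
\[
C^{-1}T_*^H\le\cE\le\|R_{a^\dagger}\|\le CT_*^H .
\]
\item Along any sequence of sets of tenors with $T_*/T_1\to0$, we have $\cE/T_*^H\to c_H$.
\item We have $|a^\dagger|_1\le\Lambda$ and $|a^\circ|_1\le CK\Lambda\exp((T_K/T_*)^{1/4})$.
\end{enumerate}
\end{theorem}

No separation of the tenors is needed in parts 1 and 2. The spacing matters only for the size of the weights. The weights $a^\dagger$ attain the optimal order for all $H$ at once. For $K=2$, they amount to linear extrapolation in $\sqrt T$. For an infinite sequence of tenors, part 1 shows that $\cE\to0$ as $K\to\infty$ if and only if $\sum_jT_j^{-1/2}=\infty$.

The square roots arise because $\tau\mapsto d_\tau$ extends analytically to the plane cut along the negative axis. The cut corresponds to the past of volatility, and the substitution $\tau=w^2$ opens the cut plane into a half-plane.

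\section{Option-based estimators of spot variance}\label{sec:options}

From now on, the shortest tenor $T_1=T$ tends to zero and $L=\log(1/T)$. The other tenors are deterministic and at most $1$. Both they and their number may depend on $T$. The price of the out-of-the-money option with tenor $\tau$ and log-strike $x_t+y$, divided by its strike, is
\[
o_\tau(y)=\E_t[\pi_y(x_{t+\tau}-x_t)],\qquad
\pi_y(X)=\begin{cases}(1-e^{X-y})^+,&y\le0,\\(e^{X-y}-1)^+,&y>0.\end{cases}
\]
With $u_\tau=u/\sqrt\tau$, the spanning formula of Carr and Madan \cite{CM} reads
\begin{equation}\label{eq:span}
\cL_{t,\tau}(u)=1-(u_\tau^2+iu_\tau)\int_\R e^{iu_\tau y}o_\tau(y)\,dy .
\end{equation}
We use an equidistant version of the observation scheme in \cite{CT}.

\begin{assumption}\label{B}
Let $\Delta=T^\alpha$ with $\alpha>\frac12+2H$. We observe $x_t$ and
\[
\widehat o_{T_j}(y)=o_{T_j}(y)(1+\epsilon_{j,y}),\qquad j\le K,\quad y\in\Delta\mathbb Z\cap[-L,L].
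\]
The errors are defined on a product extension of the probability space. They are independent and centered, with uniformly bounded variances. The statistical measure $\PP$ is absolutely continuous with respect to $\Q$ on $\cF_t$.
\end{assumption}

Let $\widehat\cL_{t,\tau}(u)$ be given by \eqref{eq:span} with the integral replaced by $\Delta\sum_ye^{iu_\tau y}\widehat o_\tau(y)$. Our estimators are
\[
\widehat V(a)=-\frac2{u^2}\sum_{j=1}^Ka_j\log|\widehat\cL_{t,T_j}(u)| .
\]
Put
\[
\theta=\frac\alpha2-\frac14-H>0,\qquad\gamma=\theta\wedge\kappa .
\]
The noise level of $\widehat\cL_{t,T}(u)$ is $\Delta^{1/2}T^{-1/4}=T^{H+\theta}$, while the remainder of the expansion is $O_p(T^{H+\kappa})$. We say that noise dominates if $\theta\le\kappa$. Below, $N$ is a standard normal variable independent of $\cF$.

\begin{theorem}\label{thm:clt}
Grant Assumptions~\ref{A} and~\ref{B}. Suppose that $K+T_K/T=O(L^p)$ for some $p$. Let $a$ be deterministic weights with sum one such that $|a|_1T^\gamma L^q\to0$ for every $q$. Then
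\[
\frac{\widehat V(a)-V_t}{\|R_a\|}\longrightarrow|\lambda_t\eta_t|\,N\qquad\text{$\cF_t$-stably in law under }\PP .
\]
\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions~\ref{A} and~\ref{B}, Theorem~\ref{thm:clt} applies to both $a^\circ$ and $a^\dagger$ in each of the following cases.
\begin{enumerate}
\item The number $K$ and the ratios $T_j/T$ are fixed. Then $\cE$ is a positive multiple of $T^H$.
\item $T_j=jT$, with $K\to\infty$ and $K\le\gamma L/4$. Then $\cE\sim c_H(T/(4K))^H$.
\item $T_j=T(1+(j-1)/K)$, with $K=\lfloor\gamma L/4\rfloor$. Then $\cE\asymp(T/L^2)^H$.
\end{enumerate}
\end{corollary}

\begin{remark}
The two-tenor correction in \cite[Section 6.2]{CT} is designed to cancel a term of order $T^{2H}$. With $\tau=T_2/T_1$, its kernel is $R_a=d_{T_1}-(d_{T_2}-d_{T_1})/(\tau^{2H}-1)$. By Theorem~\ref{thm:clt}, its error as an estimator of $V_t$ at $t>0$ is of exact order $T^H$ on $\{\lambda_t\eta_t\ne0\}$. For small $H$, its asymptotic variance exceeds that of the uncorrected estimator. Indeed, as $H\to0$ we have $\|d_1\|=O(H^{-1/2})$, whereas $\|d_\tau-d_1\|/(\tau^{2H}-1)\ge c/H$ by Fatou's lemma.
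\end{remark}

\section{Application: Optimal rates and efficiency bounds}\label{sec:app}

The estimator $\widehat V(a)$ is linear in one statistic per tenor. We now compare it with arbitrary estimators that use all observed strikes. We do so in the following \emph{benchmark model}, all of whose parameters are known. Let $W=(W^1,W^2)$, $\eta\equiv(1,0)$ and
\[
\sigma_s=\bigl(\rho,\sqrt{F(v_s)}\bigr),\qquad V_s=\rho^2+F(v_s),
\]
where $\rho\in\R$ generates the leverage effect. The function $F>0$ is $C^2$, with $F$, $1/F$, $F'$ and $F''$ bounded. It is affine with slope $\lambda\ne0$ on a nonempty open interval $I$. The jumps are compound Poisson with L\'evy density $\phi(z)=e^{-3|z|}/(1+z^2)$, the value $x_0$ is constant, and $b$ makes $e^x$ a martingale. The observations follow Assumption~\ref{B}, with $\PP=\Q$ and centered normal errors of a fixed positive variance. Assumption~\ref{A} holds with $r=1$, $\lambda_t=F'(v_t)$ and $\kappa=H\wedge(\frac12-H)$.

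We call positive numbers $e_T$ a \emph{lower bound} if, in the benchmark model,
\begin{equation}\label{eq:lb}
\limsup_{T\to0}\PP\bigl(|\widetilde V_T-V_t|\le c\,|\lambda|\,e_T\bigm|v_t\in I\bigr)\le\PP(|N|\le c)
\end{equation}
for all $c>0$ and all measurable functions $\widetilde V_T$ of the observations. An estimator that satisfies Theorem~\ref{thm:clt} with $\|R_a\|\sim e_T$ gives equality in \eqref{eq:lb}, and we then call it efficient.

\subsection{General tenors}

\begin{theorem}\label{thm:lower}
Consider the benchmark model with tenors $T=T_1<\dots<T_K\le1$, where $K\le T^{-p}$ for some $p>0$.
\begin{enumerate}
\item If $K$ and the ratios $T_j/T$ are fixed, or if $T_*/T\to0$, then $\cE$ is a lower bound.
\item Let $J=K\wedge\lceil L\rceil$. There is $c_0>0$, depending only on $H$, $\alpha$ and $p$, such that
\[
c_0\Bigl(\sum_{j\le J}T_j^{-1/2}\Bigr)^{-2H}
\]
is a lower bound. In particular, so is $c_0(T/\lceil L\rceil^2)^H$.
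\end{enumerate}
\end{theorem}

Hence $\widehat V(a^\circ)$ is efficient, and $\widehat V(a^\dagger)$ is rate-optimal, in all three cases of Corollary~\ref{cor}. By part 2, no admissible set of tenors improves on the rate in the third case.

\subsection{Equidistant tenors}

Suppose next that options expire every day. There are then many more tenors than the noise allows us to use. The estimator below uses all of the first $n$ tenors, where $n\sim2\gamma L/\pi^2$. Among the later ones, it uses a fraction $1-\sqrt{1-n/j}$ of those near $jT$.

\begin{theorem}\label{thm:daily}
Let $T_j=jT$ for $j\le K$, where $L^3\le K\le1/T$.
\begin{enumerate}
\item Under Assumptions~\ref{A} and~\ref{B}, there are weights $a$, depending only on $T$, $H$ and $\gamma$, such that
\[
\frac{\widehat V(a)-V_t}{c_H\,(T/(2\gamma L))^H}\longrightarrow|\lambda_t\eta_t|\,N\qquad\text{$\cF_t$-stably in law under }\PP .
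\]
\item In the benchmark model, $c_H(T/(2\theta L))^H$ is a lower bound.
\end{enumerate}
Thus the optimal rate is $(T/L)^H$, and the estimator in part 1 is efficient if $\theta\le\kappa$.
\end{theorem}

The proof also shows that the weights \eqref{eq:dagger} for the same subset of tenors attain the rate $(T/L)^H$. If $\theta>\kappa$, the two constants in Theorem~\ref{thm:daily} differ by the factor $(\theta/\kappa)^H$, and we do not determine the optimal one. The lower bounds concern options at a single date. They limit every procedure meant for a class of models that contains the benchmark. They make no claim about option time series, or about other known parametric models, in which higher-order terms of the smile may carry further information.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:p1}

Multiplying all tenors by $c$ multiplies $\|R_a\|$ by $c^H$. We may therefore assume that $T_*=1$. With $s_j=\sqrt{T_j}$, this means $\sum_j1/s_j=1$. Let $\HH=\{\Re w>0\}$. For any finite or infinite family of positive numbers with $\sum_j1/s_j\le1$, consider the Blaschke product
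\[
B(w)=\prod_j\frac{s_j-w}{s_j+w}.
\]
On $\overline\HH$, the $j$th factor and its first two derivatives are bounded by $1$, $2/s_j$ and $4/s_j^2$. Hence
\begin{equation}\label{eq:B}
|B|\le1,\quad|B'|\le2,\quad|B''|\le4\quad\text{on }\overline\HH,\qquad|B|=1\quad\text{on }i\R .
\end{equation}
If $\sum_j1/s_j=1$ and $\min_js_j\to\infty$, expanding the logarithm gives
\begin{equation}\label{eq:Blim}
B(w)\to e^{-2w}\qquad\text{locally uniformly in }\mathbb C .
\end{equation}

For $w\in\overline\HH$, define $k(w^2+\ell)$ by the principal branch, taking limits from $\HH$ if $w\in i\R$. We have $|k(z+\ell)|\le C|\ell+\Re z|^{\beta-1}$, and $|k(z+\ell)-k(\ell)|\le C|z|\ell^{\beta-2}$ for $\ell\ge2|z|$. As $\beta\in(\frac12,1)$, the functions $|k(w^2+\cdot)-k|^2$ are uniformly integrable, with uniformly small tails, for bounded $w$. Averaging and scaling, we find that $w\mapsto d_{w^2}=\int_0^1(k(sw^2+\cdot)-k)\,ds$ is continuous from $\overline\HH$ to complex $L^2$, is holomorphic on $\HH$, and satisfies
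\begin{equation}\label{eq:d}
\|d_{w^2}\|\le C|w|^{2H}.
\end{equation}

To bound $\cE$ from below, we need test functions. Let $\cG$ be the class of holomorphic functions $G$ on $\HH$ with three properties: $G$ is real on $(0,\infty)$; $G$ extends continuously to $\overline\HH$, and $G'$, $G''$ extend continuously to $\overline\HH\setminus\{0\}$; and
\[
[G]_n=\sup_{w\in\HH}\,(1+|w|)^n\bigl(|G(w)|+|G'(w)|+|wG''(w)|\bigr)<\infty\qquad\text{for all }n.
\]
A family in $\cG$ is \emph{bounded} if each $[\cdot]_n$ is bounded on it. By \eqref{eq:B}, the products $BG$ form a bounded family for fixed $G\in\cG$. An example of an element of $\cG$ is $G_0(w)=\exp(1-\sqrt{1+w})$.

\begin{lemma}\label{lem:rep}
For $G\in\cG$, put $\xi_G(w^2)=G(w)+\frac12wG'(w)$. There is a real function $f_G$ with
\begin{equation}\label{eq:fG}
|f_G(\ell)|\le C_n[G]_{2n+6}\,\ell^{-H}(1+\ell)^{-n}\qquad\text{for all }n,
\end{equation}
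such that, for $\tau>0$,
\begin{equation}\label{eq:rep}
\xi_G(\tau)=\langle k(\tau+\cdot),f_G\rangle,\qquad G(\sqrt\tau)=\langle\bar k_\tau,f_G\rangle,\qquad G(0)=\langle k,f_G\rangle .
\end{equation}
If $(G_i)$ is bounded and $(G_i',G_i'')\to(G',G'')$ pointwise on $i\R\setminus\{0\}$, then $f_{G_i}\to f_G$ in $L^2$.
\end{lemma}

\begin{proof}
The function $\xi_G$ is bounded and holomorphic on $\mathbb C\setminus(-\infty,0]$, and it decays faster than any power. Cauchy's formula on a keyhole contour gives
\[
\xi_G(z)=\int_0^\infty\frac{P(s)}{z+s}\,ds,\qquad P(s)=-\frac1\pi\Im\,\xi_G(-s+i0).
\]
We have $P(0+)=0$, because $G(0)$ is real, and $|P'(s)|\le C[G]_{2n+6}\,s^{-1/2}(1+s)^{-n-3}$. Expanding in powers of $1/z$ as $z\to+\infty$ shows that all moments of $P$ vanish. Integration by parts shows that all moments of $P'$ vanish as well, and that $\xi_G'(z)=-\int_0^\infty P'(s)(z+s)^{-1}ds$. Define
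\[
f_G(\ell)=\Gamma(\beta)\int_0^\ell(\ell-s)^{-\beta}P'(s)\,ds .
\]
For $\ell\le1$, the bound on $P'$ gives \eqref{eq:fG}. For $\ell>1$, it also controls the integral over $(\ell/2,\ell)$. On $(0,\ell/2)$, replace $(\ell-s)^{-\beta}$ by its Taylor polynomial of degree $n$ at $s=0$, with an error of at most $C\ell^{-\beta-n-1}s^{n+1}$. The integral of this polynomial against $P'$ over $(0,\ell/2)$ is minus its integral over $(\ell/2,\infty)$, which is again controlled by the bound on $P'$. This proves \eqref{eq:fG}.

Since $\int_s^\infty(z+\ell)^{\beta-2}(\ell-s)^{-\beta}d\ell=((1-\beta)(z+s))^{-1}$, Fubini's theorem yields $\langle k'(z+\cdot),f_G\rangle=\xi_G'(z)$ for $z>0$. Both sides of the first identity in \eqref{eq:rep} vanish at infinity, so that identity holds. The second follows by integration, because $\xi_G(\tau)=\frac d{d\tau}(\tau G(\sqrt\tau))$. The third follows by letting $\tau\to0$. For the last claim, apply dominated convergence first to the integral defining $f_{G_i}(\ell)$ and then to $\|f_{G_i}-f_G\|^2$.
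\end{proof}

By \eqref{eq:rep}, any weights with sum one satisfy
\begin{equation}\label{eq:dual}
\langle R_a,f_G\rangle=\sum_ja_jG(s_j)-G(0).
\end{equation}

\begin{proof}[Proof of parts 1 and 3]
Let $B$ have the zeros $s_1,\dots,s_K$. The rational function $1/(2w^2B(w))$ is $O(|w|^{-2})$ at infinity. Its residues are $1$ at $0$ and $-a_j^\dagger$ at $s_j$, and it has no other poles. Hence $\sum_ja_j^\dagger=1$. Next, let
\[
\Theta(w)=\frac{(1-B(w))^2}{2w^2B(w)}.
\]
This function is also $O(|w|^{-2})$ at infinity. It is regular at $0$ and has residue $-a_j^\dagger$ at $s_j$. By \eqref{eq:B}, $|\Theta(iy)|\le2(1\wedge y^{-2})$. Since $2H<1$, the residue theorem on large half-discs and \eqref{eq:d} give
\[
R_{a^\dagger}=\frac1{2\pi}\int_\R\Theta(iy)\,d_{(iy)^2}\,dy,\qquad\|R_{a^\dagger}\|\le C\int_\R(1\wedge y^{-2})|y|^{2H}dy\le C .
\]
Conversely, \eqref{eq:dual} with $G=BG_0$ gives $1\le\cE\|f_G\|\le C\cE$. This proves part 1.

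The bound on $|a^\dagger|_1$ follows from $|a_j^\dagger|\le\Lambda/s_j$. Now let $G=B_jG_0$, where $B_j$ is $B$ without its $j$th factor. By \eqref{eq:dual} and part 1, $|a_j^\circ G(s_j)|\le1+\cE\|f_G\|\le C$. As $|G(s_j)|\ge\Lambda^{-1}e^{-\sqrt{s_j}}$, part 3 follows.
\end{proof}

For part 2, we use the unitary involution $U$ and the functions $\varphi_b$, $\psi$ and $\omega(y)=y^{-\beta}/\Gamma(1-\beta)$ from the Appendix. The constant $c_H$ enters through the identity
\[
\min_{c\in\R}\int_1^\infty y^{-2\beta}\Bigl(1-\frac cy\Bigr)^2dy=\frac1{2H}-\frac{2H+2}{(2H+1)^2}=\frac1{2H(2H+1)^2},
\]
which shows that
\begin{equation}\label{eq:var}
c_H=\max\Bigl\{\int_1^\infty\omega h:\ h\in L^2(1,\infty),\ \|h\|\le1,\ \int_1^\infty\frac{\omega(y)h(y)}y\,dy=0\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:ext}
For every $\varepsilon\in(0,c_H)$ there is $G_\varepsilon\in\cG$ with $G_\varepsilon(0)\ge c_H-\varepsilon$ such that $\|f_{BG_\varepsilon}\|\to1$ along any sequence of finite or infinite products $B$ with $\sum_j1/s_j=1$ and $\min_js_j\to\infty$.
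\end{lemma}

\begin{proof}
Smooth compactly supported functions are dense in the hyperplane in \eqref{eq:var}. We can thus choose $h\in C_c^\infty(1,\infty)$ in this hyperplane with $\|h\|=1$ and $\int\omega h\ge c_H-\varepsilon$. Put $g_0=\omega h$, $g_{i+1}=-2(yg_i)'$ and $G(w)=\int g_0(y)\psi(yw^2)\,dy$. Integration by parts gives
\[
\Bigl(w\frac d{dw}\Bigr)^iG(w)=\int g_i(y)\psi(yw^2)\,dy,\qquad\int\frac{g_i(y)}y\,dy=0\quad(i\ge0),\qquad\int g_i=0\quad(i\ge1).
\]
By the last relation and \eqref{eq:bessel}, these derivatives are $O(|w|)$ for $|w|\le1$ and $i=1,2$. So $G$, $G'$ and $wG''$ are bounded there. For $|w|\ge1$, we use \eqref{eq:psi}, the second relation and $n$ integrations by parts to obtain
\[
\Bigl|\int g_i(y)\psi(yw^2)\,dy\Bigr|=\frac{C_n}{|w|^{2n+2}}\Bigl|\int\Bigl(\frac{g_i}y\Bigr)^{(n)}\varphi_{\beta+n+1}(yw^2)\,dy\Bigr|\le C_n'|w|^{-n}e^{-2\Re w}.
\]
Hence both $G$ and $G_\varepsilon(w)=e^{2w}G(w)$ belong to $\cG$, and $G_\varepsilon(0)=\int\omega h$. By \eqref{eq:Ud} and \eqref{eq:rep},
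\[
\langle d_\tau,Uh\rangle=G(\sqrt\tau)-G(0)=\langle d_\tau,f_G\rangle\qquad\text{for all }\tau>0 .
\]
The $d_\tau$ span a dense subspace of $L^2$ (see the Appendix), so $f_G=Uh$ and $\|f_G\|=1$. Finally, \eqref{eq:Blim} and Lemma~\ref{lem:rep} give $f_{BG_\varepsilon}\to f_G$ in $L^2$.
\end{proof}

\begin{proof}[Proof of part 2]
The hypothesis means that $s_1\to\infty$. Applying \eqref{eq:dual} to $BG_\varepsilon$ gives $\liminf\cE\ge c_H$.

For the converse, let $f=-R_{a^\circ}/\cE$, so that $\|f\|=1$. Optimality of $a^\circ$ means that $\langle d_{T_j},R_{a^\circ}\rangle=\cE^2$ for all $j$. Hence $G(w)=\cE+\langle d_{w^2},f\rangle$ vanishes at every $s_j$. By \eqref{eq:d} and part 1, $|G(w)|\le C|1+w|$ on $\overline\HH$. The maximum principle for the bounded function $G(w)/((1+w)B(w))$ improves this to $|G(w)|\le C|1+w||B(w)|$.

Take a subsequence along which $\cE$ tends to its upper limit $\cE_\infty$ and $f$ converges weakly to some $f_\infty$. By \eqref{eq:Blim},
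\begin{equation}\label{eq:decay}
G_\infty(w)=\cE_\infty+\langle d_{w^2},f_\infty\rangle\qquad\text{satisfies}\qquad|G_\infty(w)|\le C|1+w|e^{-2\Re w}.
\end{equation}
Let $h=Uf_\infty$, so that $\|h\|\le1$. We claim that $h=0$ a.e.\ on $(0,1)$. For $p\ge1$, apply \eqref{eq:loop} with $q=1/p$. On the contour $z=(p+iy)^2$ we have $|e^{qz}|=e^{p-y^2/p}$. Also, $\langle e^{-q\,\cdot},f_\infty\rangle=p\int_0^\infty e^{-py}h(y)\,dy$ by the definition of $U$. Thus \eqref{eq:decay} yields
\[
\Bigl|\int_0^\infty e^{-py}h(y)\,dy\Bigr|\le Cp^5e^{-p},\qquad p\ge1 .
\]
For $y_0\in(0,1)$, the function $p\mapsto\int_0^{y_0}e^{p(y_0-y)}h(y)\,dy$ is entire of exponential type. It is bounded on $\{\Re p\le0\}$, and by the last display it is bounded on the positive axis. The Phragm\'en--Lindel\"of principle in the two remaining quadrants shows that it is bounded everywhere. It is therefore constant, and letting $p\to-\infty$ shows that it is zero. The claim follows.

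Now $\omega h$ is integrable, so \eqref{eq:Ud} and \eqref{eq:psi} give, as $\tau\to\infty$,
\[
G_\infty(\sqrt\tau)=\cE_\infty-\int_1^\infty\omega h+\frac\beta\tau\int_1^\infty\frac{\omega(y)h(y)}y\,dy+o(\tau^{-1}).
\]
By \eqref{eq:decay}, the constant term and the coefficient of $1/\tau$ both vanish. Hence $\cE_\infty\le c_H$ by \eqref{eq:var}.
\end{proof}

\section{Proof of Theorem~\ref{thm:clt} and Corollary~\ref{cor}}\label{sec:p2}

Stable convergence is preserved under an absolutely continuous change of measure, so we work under $\Q$. After shrinking $\Omega_m$, we may assume that $|\sigma_t|$, $|\lambda_t|$ and $\sup_{s\le t}|\eta_s|$ are at most $m$ on $\Omega_m$. On this set, stochastic integrals over $[0,t]$ do not change if $\eta$ is projected onto the ball of radius $m$. We therefore treat $\eta$ as bounded on $[0,t]$. Constants may depend on $m$ and $u$.

The next lemma is a version of the first-order part of \cite[Theorem 3.1]{CT} and of \cite[Theorem 4.1]{CT}. We prove it because we need bounds that are uniform in the tenor.

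\begin{lemma}\label{lem:exp}
Let
\[
Y_\tau=-\frac{u^2}2\lambda_tZ(\tau)-\frac{iu^3\lambda_t\,\sigma_t\cdot\eta_t}{2\Gamma(H+\frac52)}\,\tau^H .
\]
For $0<\tau\le1$, we have $\Em|Y_\tau|^2\le C\tau^{2H}$ and
\[
\Em\bigl|\cL_{t,\tau}(u)-e^{-u^2V_t/2}(1+Y_\tau)\bigr|\le C\tau^{H+\kappa}.
\]
Moreover, $\Em|\widehat\cL_{t,T_j}(u)-\cL_{t,T_j}(u)|\le C(T^{H+\theta}+T^2)$ for small $T$ and all $j$.
\end{lemma}

\begin{proof}
The first bound follows from $\|d_\tau\|=C\tau^H$. For $s\in[0,\tau]$, let
\[
\Phi_s=\exp\bigl(iu_\tau(x_{t+s}-x_t)-\tfrac12u_\tau^2V_t(\tau-s)\bigr).
\]
Define $\Phi_s^0$ in the same way, with $\sigma_t\cdot(W_{t+s}-W_t)$ in place of $x_{t+s}-x_t$. By It\^o's formula, $\cL_{t,\tau}(u)-e^{-u^2V_t/2}$ equals
\[
\int_0^\tau\E_t\Bigl[\Phi_s\Bigl(iu_\tau b_{t+s}-\tfrac12u_\tau^2(V_{t+s}-V_t)+\int\bigl(e^{iu_\tau\delta(t+s,z)}-1-iu_\tau\delta(t+s,z)\bigr)\nu(dz)\Bigr)\Bigr]ds .
\]
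In $\Em$-mean, the drift and the jumps contribute at most $C(\tau^{1/2}+\tau^{1-r/2})\le C\tau^{H+\kappa}$. At the same cost, we can replace $V_{t+s}-V_t$ by $\lambda_t(v_{t+s}-v_t)$, and then $v_{t+s}-v_t$ by
\[
\chi_s=\int_0^t\bigl(k(t+s-s')-k(t-s')\bigr)\eta_{s'}\cdot dW_{s'}+\eta_t\cdot\int_t^{t+s}k(t+s-s')\,dW_{s'} .
\]
We have $\Em\chi_s^2\le C\tau^{2H}$. Next, use $|e^{iz}-1|^2\le4|z|^p$ with $p=1$, $2$ and $r$ for the drift, the Brownian term and the jumps, respectively. With the Burkholder--Davis--Gundy inequality, this gives
\[
\Em|\Phi_s-\Phi_s^0|^2\le C(\tau^{1/2}+\tau^{2\kappa}+\tau^{1-r/2})\le C\tau^{2\kappa},
\]
because $2\kappa\le1-r/2\le\frac12$. By the Cauchy--Schwarz inequality, we may also replace $\Phi_s$ by $\Phi_s^0$. Gaussian integration by parts and the stochastic Fubini theorem then yield
\[
\int_0^\tau\E_t[\Phi_s^0\chi_s]\,ds=e^{-u^2V_t/2}\Bigl(\tau Z(\tau)+iu_\tau\,\sigma_t\cdot\eta_t\,\frac{\tau^{\beta+1}}{\Gamma(\beta+2)}\Bigr),
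\]
which proves the expansion.

For the last bound, let $\tau=T_j$, $X=x_{t+\tau}-x_t$ and $D=\E_t[(e^{|X|}-1)^2]$. Then $\Em D\le C\tau$. From $\pi_y(X)\le(e^{|X|-|y|}-1)^+$ we get
\[
o_\tau(y)\le e^{-|y|}\bigl(\sqrt D\wedge D/(e^{|y|}-1)\bigr).
\]
The function $o_\tau$ is continuous and unimodal with mode $0$, and $\int o_\tau=\E_t[e^X-1-X]\le D$. So the total variation of $e^{iu_\tau y}o_\tau(y)$ is at most $2\sqrt D+|u_\tau|D$. Its Riemann sum over $\Delta\mathbb Z$ differs from its integral by at most $\Delta$ times this quantity. The terms with $|y|>L$ contribute at most $CDT^2$. Given $\cF$, the noise term has variance at most $C\Delta^2\sum_yo_\tau(y)^2\le C(\Delta^2D+\Delta D^{3/2})$. The prefactor in \eqref{eq:span} is at most $C/\tau$. By Jensen's inequality, the total error in $\Em$-mean is at most
\[
C(\Delta\tau^{-1/2}+T^2+\Delta^{1/2}\tau^{-1/4})\le C(T^{H+\theta}+T^2).\qedhere
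\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Write $\widehat\cL_{t,T_j}(u)=e^{-u^2V_t/2}(1+Y_{T_j}+Y_j')$. By Lemma~\ref{lem:exp}, $|Y_{T_j}|+|Y_j'|\le\frac12$ for all $j$ on $\Omega_m$, outside an event of probability $O(KT_K^H)=o(1)$. When this holds,
\[
\bigl|\log|1+Y_{T_j}+Y_j'|-\Re Y_{T_j}\bigr|\le C(|Y_{T_j}|^2+|Y_j'|).
\]
Since $\kappa\le H$, it follows that
\[
\widehat V(a)-V_t=\lambda_t\int_0^tR_a(t-s)\,\eta_s\cdot dW_s+O_p(|a|_1T^{H+\gamma}L^p).
\]
By Theorem~\ref{thm:main}, $\|R_a\|\ge C^{-1}T^HK^{-2H}$, so the remainder is $o_p(\|R_a\|)$.

Let $g_T=R_a/\|R_a\|$. As $|d_\tau(\ell)|\le C\tau\ell^{\beta-2}$, we have $\|g_T\one_{(\varepsilon,\infty)}\|\le C_\varepsilon|a|_1T_K/\|R_a\|\to0$ for each $\varepsilon>0$. Hence $\|g_T\one_{(\varepsilon_T,\infty)}\|\to0$ for some $\varepsilon_T\to0$. By It\^o's isometry and left-continuity of $\eta$,
\[
\int_0^tg_T(t-s)\,\eta_s\cdot dW_s=\eta_{t-\varepsilon_T}\cdot N_T+o_p(1),\qquad N_T=\int_{t-\varepsilon_T}^tg_T(t-s)\,dW_s .
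\]
The vector $N_T$ is jointly Gaussian with $W$. Its covariance matrix tends to the identity, and its covariance with each $W_s$ tends to zero. So $N_T$ converges stably with respect to $\sigma(W)$ to an independent standard normal vector. As $N_T$ is $\sigma(W)$-measurable, the convergence is also $\cF$-stable. Since $\eta_{t-\varepsilon_T}\to\eta_t$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In case 1, the weights do not depend on $T$. In cases 2 and 3, $|T_i-T_j|\ge|i-j|T_K/(2K)$, so each factor in $\Lambda$ is at most $4T_K/|T_i-T_j|\le8K/|i-j|$. Therefore
\[
\Lambda\le\max_j\frac{(8K)^{K-1}}{(j-1)!\,(K-j)!}\le(16e)^K .
\]
Moreover, $T_K/T_*\le4K^2$ and $\log(16e)<3.8$. By Theorem~\ref{thm:main}, both sets of weights satisfy $|a|_1\le Ce^{3.9K}\le CT^{-0.975\gamma}$. The statements on $\cE$ follow from Theorem~\ref{thm:main}, because $T_*\sim T/(4K)$ in case 2 and $T_*\asymp T/K^2$ in case 3.
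\end{proof}

\section{Proofs for Section~\ref{sec:app}}\label{sec:p3}

We write $\negl$ for a quantity that is $O(T^n)$ for every $n$, uniformly in tenors and strikes. Any positive sequence below a lower bound is a lower bound. Also, $e_T$ is a lower bound as soon as $(1-\varepsilon)e_T$ is one for every $\varepsilon\in(0,1)$.

The idea is to find a component of the recent past of $W^1$ that moves $V_t$ but has almost no effect on the data.

\begin{proposition}\label{prop}
Consider the setting of Theorem~\ref{thm:lower}. Let $f=f_T$ be deterministic, supported in $[0,\sqrt T]$ and of norm one. Put $\xi(s)=\langle k(s+\cdot),f\rangle$ and $\Xi(\tau)=\int_0^\tau\xi$. Suppose that $\xi(0)>0$ and
\begin{equation}\label{eq:cond}
\int_{\sqrt T}^{T_K\vee\sqrt T}|\xi(s)|\,ds=\negl,\qquad L^7\sum_{j=1}^K\frac{\Xi(T_j)^2}{\Delta\,T_j^{3/2}}\to0 .
\end{equation}
Then $\xi(0)$ is a lower bound.
\end{proposition}

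\begin{proof}
\emph{Step 1: Removing one Gaussian coordinate.} For $\sqrt T<t$, let
\[
\zeta=\int_0^tf(t-s)\,dW_s^1,\qquad\bar W_s^1=W_s^1-\zeta\int_0^{s\wedge t}f(t-s')\,ds' .
\]
Then $\zeta$ is standard normal and independent of $\bar W^1$, $W^2$, the jumps and the errors. A bar marks quantities computed from $\bar W^1$ instead of $W^1$. We have $v_{t+s}=\bar v_{t+s}+\zeta\xi(s)$ for $s\ge0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:small}
|v_s-\bar v_s|+|W_s^1-\bar W_s^1|\le C|\zeta|T^{H/2}\qquad\text{for all }s\ge0 .
\end{equation}
Let $A_0=\{\operatorname{dist}(\bar v_t,I^c)>1/L\}$. Its symmetric difference with $\{v_t\in I\}$ has vanishing probability. Define
\[
\varrho=\int_0^{T_K}\bigl|F(v_{t+s})-F(\bar v_{t+s})-\lambda\zeta\xi(s)\bigr|\,ds .
\]
The integrand is at most $C|\zeta\xi(s)|$. On $A_0\cap\{|\zeta|\le L\}$ and for small $T$, it vanishes unless $|v_{t+s}-v_t|>1/(2L)$. For $s\le\sqrt T$, the latter event has probability at most $2\exp(-cT^{-H}/L^2)$. Larger $s$ are covered by \eqref{eq:cond}. Hence $\E[\varrho\one_{A_0\cap\{|\zeta|\le L\}}]=\negl$. By Markov's inequality, there is an event $A\subset A_0\cap\{|\zeta|\le L\}$, determined by $(W_s^1)_{s\le t}$, such that $\PP(A_0\setminus A)\to0$ and $\E_t\varrho=\negl$ uniformly on $A$. In Step 2 we work on $A$.

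\emph{Step 2: The effect on option prices.} Fix $\tau=T_j$ and $|y|\le L$. Let $Q=\int_0^\tau F(v_{t+s})\,ds$, and let $X'$ be the sum of the jumps in $(t,t+\tau]$. Given $W^1$ and the jumps, $x_{t+\tau}-x_t$ is normal with mean $Y-Q/2$ and variance $Q$, where $Y=\rho(W_{t+\tau}^1-W_t^1)+X'+c_1\tau$ for a constant $c_1$. With $\mathfrak n_Q$ the centered normal density of variance $Q$, we thus have $o_\tau(y)=\E_t\Pi(Q)$ and $\bar o_\tau(y)=\E_t\Pi(\bar Q)$, where
\[
\Pi(Q)=\int\pi_y(Y-Q/2+z)\,\mathfrak n_Q(z)\,dz,\qquad\Pi'(Q)=\tfrac12\mathfrak n_Q(y-Y+Q/2).
\]
Note that $\bar o_\tau(y)$ is a function of $(\bar W_s^1)_{s\le t}$.

Put $Q^*=\bar Q+\lambda\zeta\Xi(\tau)$, so that $|Q-Q^*|\le\varrho$. Since $\Delta\le\sqrt\tau$, \eqref{eq:cond} gives $|Q^*-\bar Q|=o(\tau/L^2)$. All of $Q$, $\bar Q$ and $Q^*$ therefore lie in a range $[c\tau,C\tau]$. There $\Pi'\le C/\sqrt\tau$, so
\[
o_\tau(y)-\bar o_\tau(y)=\E_t[\Pi(Q^*)-\Pi(\bar Q)]+\negl .
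\]
We bound the right-hand side in two ways.

First, for $Q'\in[c\tau,C\tau]$ we have $0\le\Pi'(Q')\le CL^2\tau^{-1}\Pi(Q')+\negl$. To see this, let $z_0=y-Y+Q'/2$. If $|z_0|>L\sqrt{Q'}$, then $\Pi'(Q')=\negl$. Otherwise, restrict the integral defining $\Pi$ to those $z$ with positive payoff for which $|z-z_0|\in[\sqrt{Q'}/L,2\sqrt{Q'}/L]$. On this set the payoff is at least $c\sqrt{Q'}/L$ and $\mathfrak n_{Q'}(z)\ge c\,\mathfrak n_{Q'}(z_0)$, which proves the inequality. Gronwall's lemma now gives
\begin{equation}\label{eq:near}
|o_\tau(y)-\bar o_\tau(y)|\le CL^3\tau^{-1}|\Xi(\tau)|\,\bar o_\tau(y)+\negl .
\end{equation}

Second, $\phi*\phi\le C\phi$ and $\phi(y+z)\le Ce^{4|z|}\phi(y)$. The law of $X'$ is therefore bounded by a unit mass at zero plus $C\tau\phi(z)\,dz$, and
\[
\E_t\sup_{Q'\in[c\tau,C\tau]}\Pi'(Q')\le C\,\E\,\mathfrak n_{C'\tau}(y-X')\le C\mathfrak n_{C'\tau}(y)+C\tau\phi(y).
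\]
For $|y|>L\sqrt\tau$, this yields
\begin{equation}\label{eq:far}
|o_\tau(y)-\bar o_\tau(y)|\le CL|\Xi(\tau)|\,\tau\phi(y)+\negl .
\end{equation}

We also have $\bar o_\tau(y)\ge c\tau\phi(y)\ge cT^5$. Indeed, the increment without its jumps is bounded by a constant $C_0$ with conditional probability at least $\frac12$. Independently, with probability at least $c\tau\phi(y)$, there is exactly one jump and it lies beyond $y$ by an amount in $[C_0+1,C_0+2]$. The payoff is then at least $1-e^{-1}$.

Divide \eqref{eq:near} and \eqref{eq:far} by $\bar o_\tau(y)$. Use the former for the $O(L\sqrt\tau/\Delta)$ strikes with $|y|\le L\sqrt\tau$, and the latter for the other $O(L/\Delta)$ strikes. The number of options is polynomial in $1/T$, so
\begin{equation}\label{eq:sum}
\sum_{j,y}\Bigl(\frac{o_{T_j}(y)}{\bar o_{T_j}(y)}-1\Bigr)^2\le CL^7\sum_j\frac{\Xi(T_j)^2}{\Delta\,T_j^{3/2}}+\negl\to0 .
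\end{equation}

\emph{Step 3: Conclusion.} Given $W^1$ and the jumps up to time $t$, the observations are independent normal variables, and so are their barred versions. The Kullback--Leibler divergence between the two laws of the option data is at most a constant times \eqref{eq:sum}. The conditional variance of $x_t$ is at least $ct$. By \eqref{eq:small}, its conditional mean and variance differ from those of $\bar x_t$ by $O(LT^{H/2})$ on $A$. Hence the two conditional laws of the data are $o(1)$ apart in total variation, uniformly on $A$.

On $A$ we have $V_t=\bar V_t+\lambda\xi(0)\zeta$. Let $\widetilde V_T'$ be the estimator $\widetilde V_T$ evaluated at the barred data. Then
\begin{align*}
\PP\bigl(|\widetilde V_T-V_t|\le c|\lambda|\xi(0),\,A_0\bigr)&\le\PP\bigl(|\widetilde V_T'-\bar V_t-\lambda\xi(0)\zeta|\le c|\lambda|\xi(0),\,A_0\bigr)+o(1)\\
&\le\PP(|N|\le c)\,\PP(A_0)+o(1).
\end{align*}
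The last step holds because $\zeta$ is independent of $(\widetilde V_T',\bar V_t,\one_{A_0})$, and a centered interval has the largest normal probability among intervals of its length. This proves \eqref{eq:lb}.
\end{proof}

\begin{lemma}\label{lem:transfer}
In the setting of Theorem~\ref{thm:lower}, let $0<\tau_*\le T$, and let $G=G_T$ be a bounded family in $\cG$ with $\inf_TG_T(0)>0$. If
\begin{equation}\label{eq:condG}
L^7\Delta^{-1}T^{2H}\sum_j\sqrt{T_j}\;G\bigl(\sqrt{T_j/\tau_*}\bigr)^2\to0,
\end{equation}
then $\tau_*^HG(0)/\|f_G\|$ is a lower bound.
\end{lemma}

\begin{proof}
By \eqref{eq:fG} and $G(0)=\langle k,f_G\rangle$, the norms $\|f_G\|$ are bounded above and away from zero. Let $f$ be the function $\tau_*^{-1/2}f_G(\ell/\tau_*)\one_{\{\ell\le\sqrt T\}}$, normalized to have norm one. Since $\sqrt T/\tau_*\ge T^{-1/2}$, \eqref{eq:fG} and \eqref{eq:rep} give, uniformly in $s\ge0$,
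\[
\xi(s)=\frac{\tau_*^H}{\|f_G\|}\bigl(\xi_G(s/\tau_*)+\negl\bigr),\qquad\Xi(s)=\frac{s\,\tau_*^H}{\|f_G\|}\bigl(G(\sqrt{s/\tau_*})+\negl\bigr).
\]
The first condition in \eqref{eq:cond} follows from the rapid decay of $\xi_G$, and the second from \eqref{eq:condG}. Now apply Proposition~\ref{prop}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $T_j=\tau_jT$ with fixed $\tau_j$. For $M\ge1$, let $\cE_M$ be the distance in $L^2(0,M)$ from $k$ to the span of the $\bar k_{\tau_j}$. Then $\cE_M$ increases with $M$ and is at most $\cE/T^H$. The minimizing coefficients stay bounded, because the $\bar k_{\tau_j}$ are linearly independent on $(0,1)$. By Fatou's lemma, any limit point $a$ satisfies $\|k-\sum_ja_j\bar k_{\tau_j}\|\le\lim_M\cE_M$. As $\bar k_\tau\sim k$ at infinity and $k\notin L^2$, this forces $\sum_ja_j=1$. Hence $\cE_M\uparrow\cE/T^H$. Let $f^M$ be the normalized residual of the projection in $L^2(0,M)$, extended by zero, and take $f(\ell)=T^{-1/2}f^M(\ell/T)$. Then $\Xi(T_j)=0$ and $\xi(0)=T^H\cE_M$, and $T_K\le\sqrt T$ for small $T$. Apply Proposition~\ref{prop} and let $M\to\infty$.

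If $T_*/T\to0$, apply Lemma~\ref{lem:transfer} with $\tau_*=T_*$ and $G=BG_\varepsilon$, where $B$ has the zeros $\sqrt{T_j/T_*}$. The sum in \eqref{eq:condG} vanishes. Lemma~\ref{lem:ext} and part 2 of Theorem~\ref{thm:main} complete the proof of part 1.

For part 2, let $\tau_*=(\sum_{j\le J}T_j^{-1/2})^{-2}$ and $s_j=\sqrt{T_j/\tau_*}$. Take $G(w)=B(w)e^{-(\alpha+p)w}G_0(w)$, where $B$ has the zeros $s_1,\dots,s_J$. This is a bounded family with $G(0)=1$, and $\|f_G\|$ is bounded in terms of $H$, $\alpha$ and $p$. If $j>J$, then $J\ge L$, and $1=\sum_{i\le J}1/s_i\ge J/s_j$ gives $s_j\ge L$. Thus $|G(s_j)|\le T^{\alpha+p}$ for all $j$, and \eqref{eq:condG} holds.
\end{proof}

For Theorem~\ref{thm:daily}, we need nodes whose Blaschke product is small at all integers, while the associated weights are not too large. For an integer $n\ge2$, let
\[
\mu_*(s)=1-\sqrt{(1-1/s)^+},\qquad M(z)=\int_0^z\mu_*(s/n)\,ds,\qquad z_i=M^{-1}(i),\qquad\tau_i=\lceil z_i\rceil .
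\]
We have $0<\mu_*(s)\le1\wedge s^{-1}$ and $M(\infty)=\infty$. So $z_i=i$ for $i\le n$, and $z_i\le\tau_i<z_i+1\le z_{i+1}$ for all $i$. In particular, the $\tau_i$ are distinct integers.

\begin{lemma}\label{lem:pot}
Let $\mathcal I=\{i\ge1:z_i\le n^2\}$.
\begin{enumerate}
\item Both $\sum_{i\ge1}z_i^{-1/2}$ and $\sum_{i\in\mathcal I}\tau_i^{-1/2}$ equal $\pi\sqrt n+O(1)$.
\item The tenors $(\tau_i)_{i\in\mathcal I}$ satisfy $\Lambda\le16n^4e^{\pi^2n/2}$.
\item For all $z\ge n$, we have
$\displaystyle\prod_{i\ge1}\Bigl|\frac{\sqrt{z_i}-\sqrt z}{\sqrt{z_i}+\sqrt z}\Bigr|\le e^{-\pi^2n/2+C\sqrt n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sqrt s\,\mu_*(s)=\sqrt s-\sqrt{(s-1)^+}$, and $\int_0^R\sqrt s\,(s+c)^{-1}ds=2\sqrt R-\pi\sqrt c+o(1)$ as $R\to\infty$. Therefore
\begin{equation}\label{eq:stj}
\int_0^\infty\frac{\sqrt s\,\mu_*(s)}{s+c}\,ds=\pi\bigl(\sqrt{1+c}-\sqrt c\bigr),\qquad c\ge0 .
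\end{equation}
For $\Im w>0$, let $\Psi(w)=\int_0^\infty\log\frac{\sqrt s+w}{\sqrt s-w}\,\mu_*(s)\,ds$. Then $\Psi(iy)\to0$ as $y\downarrow0$. By \eqref{eq:stj} and analytic continuation, $\Psi'(w)=2\pi(\sqrt{1-w^2}+iw)$. Put
\[
g(z,s)=\log\Bigl|\frac{\sqrt s+\sqrt z}{\sqrt s-\sqrt z}\Bigr| .
\]
Taking real parts, letting $\Im w\downarrow0$ by monotone convergence, and rescaling, we obtain
\begin{equation}\label{eq:eq}
\int_0^\infty g(z,s)\,dM(s)=2\pi n\int_0^{\sqrt{z/n}}\sqrt{(1-y^2)^+}\,dy\le\frac{\pi^2n}2,\qquad\text{with equality for }z\ge n .
\end{equation}
Each cell $[z_i,z_{i+1}]$, $i\ge0$, has $M$-mass one. The function $g(z,\cdot)$ is positive, increasing on $(0,z)$ and decreasing on $(z,\infty)$.

By monotonicity of $s^{-1/2}$, both sums in part 1 lie between $\int_2^{n^2}s^{-1/2}dM$ and $\int_0^\infty s^{-1/2}dM$. The latter is $\pi\sqrt n$ by \eqref{eq:stj} with $c=0$. The difference is bounded, since $dM\le(1\wedge n/s)\,ds$.

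For part 2, fix $j\in\mathcal I$. If $i\ge j+2$, the cell $[z_{i-1},z_i]$ lies between $\tau_j$ and $\tau_i$. If $i\le j-2$, the cell $[z_{i+1},z_{i+2}]$ does. In both cases, $g(\tau_j,\tau_i)$ is at most the integral of $g(\tau_j,\cdot)\,dM$ over that cell, and the cells do not overlap. For $i=j\pm1$ in $\mathcal I$, we have $g(\tau_j,\tau_i)\le\log(4n^2)$. Now sum over $i$ and use \eqref{eq:eq}.

For part 3, we may assume that $z_l<z<z_{l+1}$ for some $l$. Then $g(z,z_i)$ is at least the integral of $g(z,\cdot)\,dM$ over $[z_{i-1},z_i]$ if $i\le l$, and over $[z_i,z_{i+1}]$ if $i>l$. Only the cell $[z_l,z_{l+1}]$ is left out. By the Cauchy--Schwarz inequality, its contribution is at most $(n\int_0^\infty g(z,s)^2\,ds/s)^{1/2}=C\sqrt n$. The claim follows from \eqref{eq:eq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:daily}]
For part 1, take $n=\lfloor2(\gamma L-L^{7/8})/\pi^2\rfloor$. The tenors $\tau_iT$, $i\in\mathcal I$, are available for small $T$, since $\tau_i\le n^2\le L^3$. Give them their optimal weights $a^\circ$, and give weight zero to all others. By Lemma~\ref{lem:pot}, their effective tenor satisfies $T_*\sim T/(\pi^2n)\sim T/(2\gamma L)$. Theorem~\ref{thm:main} gives $\|R_{a^\circ}\|\sim c_H(T/(2\gamma L))^H$ and, for small $T$,
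\[
|a^\circ|_1\le Cn^6\exp\bigl(\pi^2n/2+Cn^{3/4}\bigr)\le T^{-\gamma}\exp\bigl(-\tfrac12L^{7/8}\bigr).
\]
The same bound holds for $a^\dagger$. So Theorem~\ref{thm:clt} applies to this subset of tenors.

For part 2, take $n=\lceil2(\theta L+L^{7/8})/\pi^2\rceil$ and $\tau_*=T(\sum_{i\ge1}z_i^{-1/2})^{-2}\sim T/(2\theta L)$. Let $B$ be the infinite product with zeros $\sqrt{z_iT/\tau_*}$, and let $G=BG_\varepsilon$. For $j\le n$ we have $G(\sqrt{jT/\tau_*})=0$. For $j>n$, Lemma~\ref{lem:pot} and the decay of $G_\varepsilon$ give
\[
\bigl|G(\sqrt{jT/\tau_*})\bigr|\le Cj^{-1}e^{-\pi^2n/2+C\sqrt n}.
\]
Since $\Delta^{-1}T^{2H+1/2}=T^{-2\theta}$, the left-hand side of \eqref{eq:condG} is at most $CL^7T^{-2\theta}e^{-\pi^2n+C\sqrt n}$, which tends to zero. Apply Lemmas~\ref{lem:transfer} and~\ref{lem:ext}, and let $\varepsilon\to0$.
\end{proof}

\appendix
\section{Appendix: Two integral transforms}

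We start from the representation
\begin{equation}\label{eq:lap}
k(\ell)=\frac1{\Gamma(\beta)\Gamma(1-\beta)}\int_0^\infty e^{-q\ell}q^{-\beta}\,dq,
\end{equation}
which is familiar from Markovian lifts of fractional Brownian motion \cite{CC}. The corresponding formulas for $\bar k_\tau$ and $d_\tau$ have the extra factors $(1-e^{-q\tau})/(q\tau)$ and $(1-e^{-q\tau})/(q\tau)-1$. By analyticity in $\ell$ and uniqueness of Laplace transforms, each of the families $(\bar k_\tau)$ and $(d_\tau)$ is linearly independent on every interval.

\emph{The Hankel transform.} The functions $e^{-q\,\cdot}$, $q>0$, span a dense subspace of $L^2$, and the map $e^{-q\,\cdot}\mapsto q^{-1}e^{-\cdot/q}$ preserves their inner products. It extends to a unitary involution $U$, which is the Hankel transform with kernel $J_0(2\sqrt{y\ell})$. For $b>0$, let
\[
\varphi_b(z)=\frac1{\Gamma(b)}\int_0^\infty e^{-s-z/s}s^{b-1}ds,\qquad\psi(z)=\int_0^1\varphi_\beta(sz)\,ds .
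\]
Then
\begin{equation}\label{eq:psi}
\varphi_{b+1}'=-\varphi_b/b,\qquad\psi(z)=\frac\beta z\bigl(1-\varphi_{\beta+1}(z)\bigr).
\end{equation}
By \eqref{eq:lap}, $k(z+\cdot)-k$ is an $L^2$-valued Bochner integral of exponentials for $z>0$. Applying $U$ under the integral and substituting $s=y/q$, we see that its transform is $\omega(y)(\varphi_\beta(yz)-1)$. Averaging over $z\in(0,\tau)$ gives
\begin{equation}\label{eq:Ud}
(Ud_\tau)(y)=\omega(y)\bigl(\psi(y\tau)-1\bigr),\qquad\omega(y)=\frac{y^{-\beta}}{\Gamma(1-\beta)}.
\end{equation}
We have $\varphi_b(w^2)=2w^b\mathcal K_b(2w)/\Gamma(b)$, where $\mathcal K_b$ is the modified Bessel function of the second kind. This extends $\varphi_b(w^2)$, $\psi(w^2)$ and \eqref{eq:psi} to $|\arg w|<\pi$. The expansions of $\mathcal K_b$ at zero and infinity \cite[Chapter 10]{NIST} give, for $w\in\overline\HH$,
\begin{equation}\label{eq:bessel}
|\psi(w^2)-1|\le C|w|\quad\text{for bounded }w,\qquad|\varphi_b(w^2)|\le C_b|w|^{b-1/2}e^{-2\Re w}\quad\text{for }|w|\ge1 .
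\end{equation}
The first bound uses $\varphi_\beta(w^2)=1+O(|w|^{2\beta})$ and $2\beta>1$.

\emph{An inversion formula.} For $q>0$, let $\mathcal P_q$ be the parabola $z=(1/q+iy)^2$, $y\in\R$, which winds around the negative axis. The function $z\,d_z(\ell)$ equals $(z+\ell)^\beta/\Gamma(\beta+1)$ plus a polynomial in $z$, and polynomials integrate to zero against $e^{qz}$ on $\mathcal P_q$. Hankel's loop integral for $1/\Gamma$ \cite[Section 5.9]{NIST} and Fubini's theorem, justified by \eqref{eq:d}, give
\begin{equation}\label{eq:loop}
\frac1{2\pi i}\int_{\mathcal P_q}e^{qz}z\bigl(c+\langle d_z,f\rangle\bigr)\,dz=\frac{q^{-\beta-1}}{\Gamma(-\beta)\Gamma(\beta+1)}\,\langle e^{-q\,\cdot},f\rangle
\end{equation}
for all $f\in L^2$ and $c\in\R$. If $\langle d_\tau,f\rangle=0$ for all $\tau>0$, then analytic continuation and \eqref{eq:loop} show that $f=0$. So the $d_\tau$ span a dense subspace of $L^2$.

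\end{document}
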